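\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\vl}{\underline{v}}
\newcommand{\vu}{\overline{v}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sat}{sat}

\begin{document}
\title{Asymptotically Minimum Lap Time with Rare Overloads in Vector-Field-Guided Path Following for a Class of Uncertain Mechanical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vector-field-guided constraint-following control is known to keep the path-following error of an uncertain mechanical system ultimately bounded. This article determines how fast a closed path can be followed under a torque rating when the dynamics are unknown and the uncertainty varies arbitrarily fast within unknown bounds. We assume a known control direction, self-contained dynamics of the path coordinates, and strictly feasible speed and torque specifications. One explicit switching controller then makes the error decay at a prescribed exponential rate with bounded torque. Outside a set of laps whose count grows as slowly as desired, it respects the rating, and its lap times are asymptotically at most a value $T^*$ defined by the true dynamics. When the forces are affine in the squared speed, as for rigid bodies, $T^*$ is optimal in the worst case: no causal controller with locally uniformly bounded input variation guarantees less, even if it knows the model. Finitely many overloads suffice for any target above $T^*$, but in general not for $T^*$ itself under a prescribed vanishing error bound.
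\end{abstract}

\section{Introduction}
A path-following task has two parts: reaching a geometric path and advancing along it. The timing is left to the controller, which can therefore slow down where the actuators are weak and speed up elsewhere. In repeated tasks such as contouring and racing, the natural measure of this choice is the lap time. The best choice depends on the dynamics and on the size of the disturbances, and neither is usually known.

Yin \emph{et al.}~\cite{yin} encode the singularity-free guiding vector field (GVF) of~\cite{yao} as a velocity constraint, called the vector-field-guided constraint (VFC). Their main result~\cite[Theorem~2]{yin} gives a uniformly ultimately bounded path-following error under arbitrarily fast uncertainty with unknown bounds. It requires a sign condition on the input matrix and an uncertainty envelope of known form. It gives no lower bound on progress and does not address torque limits.

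Accuracy alone is well understood. Funnel control~\cite{irs} needs no envelope, achieves asymptotic tracking~\cite{lee,bir,verginis}, and has been applied to path following~\cite{faulwasser}. Under input limits, one can widen the funnel~\cite{berger} or verify feasibility from known bounds~\cite{dong}. The recent GVF of~\cite{xiao} realizes a prescribed physical speed and includes a feasible speed profile for a double integrator. These results do not minimize the traversal time.

Minimum-time traversal is classical when the model is known~\cite{bobrow,shin}, and it is convex in the squared speed for rigid bodies~\cite{verscheure}. Model errors have been handled by online time scaling~\cite{dahl}, by giving priority to the normal error~\cite{arai}, and by reserving torque~\cite{kieffer}. The closest work is~\cite{pham}. It computes robustly controllable speeds from a nominal model and a known perturbation bound, and conjectures that the greedy law is the fastest within its class. Among learning methods, \cite{lv} adapts a speed profile from measured path errors, and~\cite{nam} bounds the lap time within a neighborhood of the optimum over a parameterized trajectory class. To our knowledge, no earlier controller is proved to attain the worst-case optimal lap time with vanishing error when the dynamics and the uncertainty bounds are both unknown.

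This article makes two contributions.
\begin{itemize}
\item An adaptive robust controller is built on a VFC with an interval of admissible speeds. Under the sign condition of~\cite{yin} alone, the error decays at a prescribed exponential rate on the interval of existence. This part is a funnel argument. The new part concerns closed paths with self-contained path dynamics and strictly feasible specifications. Apart from arbitrarily rare laps, the controller then respects the torque rating and is asymptotically no slower than a benchmark $T^*$, without a model or an envelope (Theorem~\ref{thm:main}). For a target lap time above $T^*$, overloads cease after finite time (Corollary~\ref{cor:target}).
\item Both guarantees are shown to be sharp. For forces affine in the squared speed, no causal controller with locally uniformly bounded input variation beats $T^*$ in the worst case, even with the model and with rare overloads (Theorem~\ref{thm:lower}). Already for a point mass, a prescribed vanishing error bound and the lap time $T^*$ can force infinitely many overloads (Proposition~\ref{prop:inf}).
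\end{itemize}
The results are asymptotic and assume exact state measurements. The rating is a limit that can be exceeded occasionally, and the switching rate of the controller grows with time.

Section~\ref{sec:pre} introduces the model and the benchmark. Section~\ref{sec:main} contains the controller and the main results, Section~\ref{sec:ex} treats examples, and Section~\ref{sec:con} concludes. The two longer proofs are in the Appendix.

\emph{Notation}: $\|\cdot\|$ is the Euclidean norm, $\Ball$ is the closed unit ball, $(x)_+=\max\{x,0\}$, and $\sat_I$ is the projection onto an interval $I$. Dots denote derivatives with respect to time, and primes denote derivatives with respect to the path parameter.

\section{Preliminaries and problem formulation}\label{sec:pre}
\subsection{Uncertain mechanical systems}
As in~\cite{yin}, consider
\begin{equation}\label{eq:sys}
M(q,\sigma,t)\ddot q+C(q,\dot q,\sigma,t)\dot q+g(q,\sigma,t)=B(q,\sigma,t)\tau ,
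\end{equation}
where $q\in\R^n$, $\tau\in\R^m$, $m\le n$, and $M\succ0$. The uncertainty $\sigma(\cdot)$ is any measurable signal with values in an unknown compact set $\Sigma$. The coefficients are continuous, and Lipschitz in $(q,\dot q)$ uniformly on compact sets. Solutions are understood in the sense of Carath\'eodory. A constant matrix $A$ selects the $m$ path coordinates $\zeta=Aq$, which satisfy
\begin{equation}\label{eq:out}
\ddot\zeta=a+G\tau,\qquad a=-AM^{-1}(C\dot q+g),\qquad G=AM^{-1}B .
\end{equation}

\begin{assump}[Control direction]\label{as:sign}
A matrix $D(q,t)\in\R^{m\times m}$ with the same regularity as the coefficients is known such that $GD^\top+DG^\top\succ0$ for all $q$, $t$, and $\sigma\in\Sigma$.
\end{assump}

\begin{remark}\label{rem:source}
Assumptions~2 and~3 of~\cite{yin} imply Assumption~\ref{as:sign}. In the notation used there, $D=A\bar M^{-1}\bar B$ is invertible and $G=D(I+W)$. Hence $GD^\top+DG^\top\succeq2(1+\rho_W)DD^\top\succ0$. The envelope condition, Assumption~4 of~\cite{yin}, is not used here. If $A=B=I$, then $D=I$ works for every inertia matrix.
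\end{remark}

The lap-time results also need the following condition.

\begin{assump}[Self-contained path dynamics]\label{as:self}
One has $a=a(\zeta,\dot\zeta,\sigma)$, $G=G(\zeta,\sigma)$, and $D=D(\zeta)$. The remaining states, if any, cannot escape in finite time while $\zeta$, $\dot\zeta$, and $\tau$ are bounded.
\end{assump}

This holds for every fully actuated system whose time dependence enters through $\sigma$. An underactuated case is given in Section~\ref{sec:ex}.

\subsection{Desired path and speed corridors}
The desired path is $\mathcal P=f(\R)$ with $f\in C^2(\R,\R^m)$. We call it \emph{closed} if $f$ is $L$-periodic and $\|f'\|\equiv1$. Self-intersections are allowed. The controller generates a virtual coordinate $w$ with $w(0)=0$. The path-function error is $\phi=\zeta-f(w)$, so that $\dist(\zeta,\mathcal P)\le\|\phi\|$.

The user specifies speed limits $0<\vl<\vu$ and a nonempty compact convex \emph{rating} $\U\subset\R^m$. On a closed path, lap $N$ is the time interval on which $(N-1)L\le w<NL$, and $T_N$ is its duration. A lap is \emph{overloaded} if $\tau\notin\U$ on a subset of positive measure.

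For the rest of this subsection, let the path be closed and let Assumption~\ref{as:self} hold. A rapidly switching uncertainty acts through its averages. We therefore call a finitely supported probability measure $\mu$ on $\Sigma$ a \emph{mixture}, and write $a_\mu$, $G_\mu$ for the $\mu$-averages of $a$, $G$. Define
\begin{equation}\label{eq:A}
\A_\mu(w,v)=a_\mu(f(w),vf'(w))+G_\mu(f(w))\,\U-v^2f''(w).
\end{equation}
A tangential acceleration $\nu\in\R$ is \emph{$\gamma$-admissible} at $(w,v,\mu)$ if $\nu f'(w)+\gamma\Ball\subseteq\A_\mu(w,v)$. This means that a rated torque produces the acceleration $\nu$ along the path with margin $\gamma$.

\begin{defn}\label{def:cor}
A \emph{speed corridor} with margin $\gamma>0$ is a pair of $L$-periodic $C^1$ functions $\vl<Y\le X<\vu$ such that, for every $w$ and every mixture $\mu$:
\begin{itemize}
\item[(C1)] at each $v\in[Y(w),X(w)]$, some $\nu$ is $\gamma$-admissible;
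\item[(C2)] at $v=X(w)$, some $\nu\le X(w)X'(w)$ is $\gamma$-admissible;
\item[(C3)] at $v=Y(w)$, some $\nu\ge Y(w)Y'(w)$ is $\gamma$-admissible.
\end{itemize}
The benchmark lap time is the infimum over all speed corridors
\begin{equation}\label{eq:Tstar}
T^*=\inf\int_0^L\frac{dw}{Y(w)} .
\end{equation}
\end{defn}

\begin{assump}[Strict feasibility]\label{as:feas}
A speed corridor exists.
\end{assump}

\begin{remark}
Condition (C2) says that the system can brake enough to stay below $X$, and (C3) that it can accelerate enough to stay above $Y$. A fixed speed profile that is feasible with a margin gives a corridor with $Y=X$. In particular, one such constant speed in $(\vl,\vu)$ suffices for Assumption~\ref{as:feas}. The controller is given neither a corridor nor $T^*$.
\end{remark}

\subsection{Problem formulation}
\subsubsection{Problem statement}
We seek a feedback that uses only the measured state, the path, the specifications, and $D$. It should make $\phi$ decay at a prescribed rate with $\dot w\in[\vl,\vu]$. On closed paths, it should also make overloaded laps rare and the other laps as short as possible.

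\subsubsection{Solution strategy}
A funnel term guarantees accuracy but vanishes for small errors, a device used to safeguard predictive control in~\cite{bdlw}. A second term takes values in $\U$ and pushes forward up to a speed ceiling. Its direction follows the extremal aiming idea of differential games~\cite{ks}. Its value is found by discarding inputs that perform badly, in the spirit of unfalsified control~\cite{safonov}. The ceiling replaces the model-based controllable sets of~\cite{pham} and is lowered wherever the rated term fails. The main step is to prove that, at a fine enough resolution, the ceiling at its nodes never falls below the upper curve of any given corridor.

\section{Main results}\label{sec:main}
\subsection{Vector-field-guided constraint with a speed interval}
Fix a rate $\kappa>0$. Given current speed limits $\vl\le v_-\le v_+\le\vu$, set
\begin{equation}\label{eq:vfc}
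\begin{gathered}
y=\dot\zeta+2\kappa\phi,\qquad s=f'(w)^\top y,\qquad e=y-sf'(w),\\
\dot w=v:=\sat_{[v_-,v_+]}(s),\qquad \beta=y-vf'(w).
\end{gathered}
\end{equation}
The VFC $\beta=0$ requires $(\dot\zeta,\dot w)$ to equal the GVF $(vf'-2\kappa\phi,\,v)$. On a closed path, $s$ and $e$ are the tangential and normal parts of $y$, and
\begin{equation}\label{eq:beta}
\|\beta\|^2=\|e\|^2+\dist(s,[v_-,v_+])^2 .
\end{equation}
Let $\rho(t)=\rho_0\exp(-\kappa t)$ with $\rho_0>\max\{\kappa\|\phi(0)\|,2\|\beta(0)\|\}$. The control is
\begin{equation}\label{eq:ctrl}
\tau=u-\Gamma\!\left(\frac{\|\beta\|}{\varrho}\right)\frac{D^\top\beta}{\|\beta\|},\qquad \Gamma(r)=\frac{(2r-1)_+}{1-r},
\end{equation}
where $u\in\U$ and $\varrho\le\rho$ is the current funnel radius. The funnel term is zero whenever $\|\beta\|\le\varrho/2$.

Fix a dense sequence $u_1,u_2,\dots$ in $\U$. If the path is not closed, we use $v_-=v_+=\vu$, $\varrho=\rho$, and $u=u_1$ throughout. On a closed path, there are two types of lap.
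\begin{itemize}
\item On a \emph{racing lap}, $v_-=\vl$, $v_+=\vu$, and $\varrho=\rho$.
\item On a \emph{reset lap} with target speed $c_0\in[\vl,\vu]$, we use $u=u_1$ and
\[
v_-=(1-\vartheta)\vl+\vartheta c_0,\qquad v_+=(1-\vartheta)\vu+\vartheta c_0,\qquad \varrho=(1-3\vartheta/4)\rho ,
\]
where $\vartheta\in[0,1]$ is the fraction of the lap covered by $w$.
\end{itemize}

\subsection{Error analysis}
The following estimate is independent of how the lap types and $u$ are chosen. Its proof adapts the usual funnel argument~\cite{irs,lee,bir}.

\begin{proposition}[Error bound]\label{prop:funnel}
Let Assumption~\ref{as:sign} hold, and let $u\in\U$ be piecewise constant with finitely many switches in bounded time. On the maximal interval of existence $[0,t_f)$,
\begin{equation}\label{eq:err}
\|\beta\|<\varrho,\qquad \dist(\zeta,\mathcal P)\le\|\phi\|\le\rho/\kappa,\qquad \|\dot\phi\|\le3\rho,\qquad \dot w\in[\vl,\vu].
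\end{equation}
One has $t_f<\infty$ only if the states other than $(\zeta,\dot\zeta)$ become unbounded. If the path is closed and Assumption~\ref{as:self} holds, then $t_f=\infty$, and $\tau$ and $\ddot\zeta$ are bounded uniformly in $t$, $\sigma(\cdot)$, $u(\cdot)$, and the lap schedule.
\end{proposition}

\begin{proof}
Between switches, the closed loop is locally Lipschitz in the state on the region $\|\beta\|<\varrho$. There $\dot\phi=-2\kappa\phi+\beta$, so
\[
\|\phi(t)\|\le\exp(-2\kappa t)\|\phi(0)\|+\frac{\rho_0}{\kappa}\bigl(\exp(-\kappa t)-\exp(-2\kappa t)\bigr)\le\frac{\rho(t)}{\kappa}.
\]
This gives the other bounds in~\eqref{eq:err}, and it bounds $(\zeta,\dot\zeta)$ on bounded intervals.

It remains to keep $r=\|\beta\|/\varrho$ away from $1$. Consider a bounded time interval on which $(q,\dot q)$ is bounded. Almost everywhere,
\[
\dot\beta=a+G\tau+2\kappa\dot\phi-\dot vf'-v^2f'' .
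\]
If the path is not closed, then $\dot v=0$. Otherwise $\dot v\beta^\top f'=(s-v)\dot v$. Where $s\ne v$, the signal $v$ coincides locally with $v_-$ or $v_+$, so this product is at most $\|\beta\|\vu^2/L$ in absolute value. The derivative $\dot\varrho$ is also bounded. Assumption~\ref{as:sign} and compactness now give constants $K_1,K_2>0$ such that
\[
\varrho\dot r\le K_1-K_2\Gamma(r)\quad\text{almost everywhere on }\{r>0\}.
\]
At a lap boundary, $[v_-,v_+]$ and $\varrho$ can only become larger, so $r$ cannot jump upward by~\eqref{eq:beta}. Since $\Gamma(r(0))=0$, we obtain $\Gamma(r)\le K_1/K_2$. The solution can therefore be continued as long as $(q,\dot q)$ is bounded.

On a closed path, \eqref{eq:err} confines $(\zeta,\dot\zeta)$ to a fixed compact set. Under Assumption~\ref{as:self}, the constants $K_1,K_2$ are then uniform, and the last statement follows.
\end{proof}

By~\eqref{eq:beta}, every reset lap ends with
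\begin{equation}\label{eq:reset}
\|e\|^2+(s-c_0)^2\le(\rho/4)^2 .
\end{equation}

\subsection{Adaptive robust path-following control}
Let the path be closed. The user chooses an \emph{overload budget} $E:\mathbb N\to\R$ that is nondecreasing and unbounded, for example $E(N)=\log\log(N+3)$. Choose integers $0=N_1<N_2<\cdots$ such that
\begin{equation}\label{eq:cal}
E(N_j)\ge4j^4,\qquad \rho(N_jL/\vu)\le j^{-2}\qquad(j\ge2).
\end{equation}
\emph{Stage} $j$ consists of laps $N_j+1,\dots,N_{j+1}$. Since $\dot w\le\vu$, we have $\rho\le j^{-2}$ throughout every stage $j\ge2$. Stage $j$ follows three rules.

\emph{1) Ceiling.} Divide the lap into $j$ \emph{segments} $[l\delta,(l+1)\delta]$, where $\delta=L/j$ and $l=0,\dots,j-1$. Store numbers $c_0,\dots,c_{j-1}$, all equal to $\vu$ at the start of the stage. The ceiling $c(w)$ is the $L$-periodic piecewise linear function with $c(l\delta)=c_l$. The stage opens with a reset lap and continues with racing laps. Every reset lap uses the current $c_0$ as its target.

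\emph{2) Rated input.} Racing laps are divided into \emph{slots}. A slot that starts at time $t$ ends when $w$ has advanced by $\rho(t)/j^2$ or has reached the end of the segment, whichever comes first. At its start, compute
\begin{equation}\label{eq:p}
d=(s-c(w))_+,\qquad \lambda=\rho/j,\qquad p=(\lambda-d)f'(w)-e .
\end{equation}
Give each of $u_1,\dots,u_j$ the score $+\infty$, and divide the slot into $j^2$ \emph{trials} of equal length in $w$. In each trial, let $u$ be the candidate with the highest score, breaking ties by the smallest index. The \emph{outcome} of the trial is the increment of $p^\top\dot\zeta$ divided by the duration of the trial. The score of the candidate used is replaced by the minimum of its old score and this outcome.

\emph{3) Adaptation.} Put $z=(\|e\|^2+d^2)^{1/2}$. An \emph{alarm} occurs if $z>\rho/4$ at the end of a slot, with all quantities evaluated at that time. If the slot lies in segment $l$, update
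\begin{equation}\label{eq:update}
c_l\leftarrow\max\{c_l-\vu/j^2,\ \vl\}.
\end{equation}
Then finish the lap with $u=u_1$, perform a reset lap, and resume racing, unless the stage has ended.

A racing lap without an alarm is called \emph{ordinary}. Only finitely many trials occur in bounded time, so Proposition~\ref{prop:funnel} applies.

\begin{proposition}[Performance of a stage]\label{prop:stage}
Let the path be closed and let Assumptions~\ref{as:sign} and~\ref{as:self} hold. For every speed corridor $(Y,X)$ and every sufficiently small $\eta>0$, there is $j_0\ge2$, independent of $\sigma(\cdot)$, with the following property. Any stage $j\ge j_0$ on which $\rho\le j^{-2}$ has at most $j^3$ alarms, however long it lasts. On each of its ordinary laps, $\tau\in\U$ and
\begin{equation}\label{eq:lap}
T_N\le\int_0^L\frac{dw}{Y(w)-2\eta}.
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:stage}.
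\end{proof}

\begin{theorem}[Vanishing error and lap time for uncertain systems]\label{thm:main}
Let Assumption~\ref{as:sign} hold. For every initial state and every measurable $\sigma(\cdot)$ with values in $\Sigma$, the controller above has the following properties.
\begin{itemize}
\item[(i)] For every $C^2$ path, $\dist(\zeta(t),\mathcal P)\le(\rho_0/\kappa)\exp(-\kappa t)$ and $\dot w\in[\vl,\vu]$ on the interval of existence. This interval is $[0,\infty)$ if $m=n$.
\item[(ii)] If the path is closed and Assumptions~\ref{as:self} and~\ref{as:feas} also hold, then the solution is global and $\tau$ is bounded. Moreover, there is a set $\mathcal E$ of laps such that $\tau\in\U$ on every lap outside $\mathcal E$,
\[
|\mathcal E\cap\{1,\dots,N\}|\le E(N)\ \text{ for all large }N,\qquad\text{and}\qquad
\limsup_{N\to\infty,\ N\notin\mathcal E}T_N\le T^* .
\]
If $E(N)=o(N)$, then also $\limsup_{N\to\infty}(T_1+\dots+T_N)/N\le T^*$.
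\end{itemize}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:funnel} gives (i), global existence, and the bound on $\tau$. Fix one corridor and one $\eta$, and take $j_0$ from Proposition~\ref{prop:stage}. Let $\mathcal E$ consist of the first $N_{j_0}$ laps and all laps that are not ordinary. Then $\tau\in\U$ outside $\mathcal E$.

A stage $j\ge j_0$ contributes at most $2j^3+1\le3j^3$ laps to $\mathcal E$. For $N_j\le N<N_{j+1}$ and large $j$, it follows from~\eqref{eq:cal} that
\[
|\mathcal E\cap\{1,\dots,N\}|\le N_{j_0}+3j^4\le4j^4\le E(N).
\]
The controller does not depend on the corridor or on $\eta$. Hence, for \emph{every} corridor and every small $\eta$, the bound~\eqref{eq:lap} holds on all sufficiently late ordinary laps. Letting $\eta\to0$ and taking the infimum over corridors gives the bound $T^*$. The statement on the mean follows because every lap lasts at most $L/\vl$.
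\end{proof}

\begin{remark}
By Remark~\ref{rem:source}, part (i) needs fewer hypotheses than~\cite[Theorem~2]{yin} and replaces ultimate boundedness by exponential convergence with guaranteed progress. Part (ii) has no counterpart there. As in~\cite{yin}, the coordinates outside $\zeta$ are not regulated.
\end{remark}

If a target lap time $T_{\rm d}$ is given, the schedule~\eqref{eq:cal} can be replaced by a test. Stage $j$ is \emph{rejected} once it produces more than $j^3$ alarms, or an ordinary lap that is overloaded or longer than $T_{\rm d}$. A rejected stage ends at the next lap boundary at which $\rho\le(j+1)^{-2}$. A stage that is never rejected continues forever.

\begin{corollary}[Finitely many overloads]\label{cor:target}
Let the path be closed, let Assumptions~\ref{as:sign}--\ref{as:feas} hold, and let $T_{\rm d}>T^*$. With the rejection rule, \eqref{eq:err} holds for all $t\ge0$ and $\tau$ is bounded. After a finite time, $\tau\in\U$ and every lap lasts at most $T_{\rm d}$.
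\end{corollary}

\begin{proof}
The first statement is Proposition~\ref{prop:funnel}. Choose a corridor and $\eta$ for which the right-hand side of~\eqref{eq:lap} is at most $T_{\rm d}$. By Proposition~\ref{prop:stage}, stage $j_0$ cannot be rejected. Every rejected stage ends because $\rho\to0$. Hence the controller reaches a stage $j\le j_0$ that is never rejected. This stage has finitely many alarms, and all its ordinary laps meet both requirements.
\end{proof}

\subsection{Performance limits}
We now compare the design with controllers that may know $a$, $G$, and $\Sigma$. Fix the initial state. A \emph{causal controller} assigns to each piecewise constant $\sigma(\cdot)$ an input $\tau$ and a Lipschitz coordinate $w$, with $w(0)=0$ and $\dot w\in[\vl,\vu]$, for which~\eqref{eq:out} has a global solution. The restriction of $(\tau,w)$ to $[0,t)$ must be determined by that of $\sigma$.

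We call such a controller \emph{regular} if, for each $t$, the total variation of $\tau$ on $[0,t]$ is bounded uniformly in $\sigma(\cdot)$. The bound may grow arbitrarily fast with $t$. The controller in Theorem~\ref{thm:main}(ii) is regular. Indeed, on $[0,t]$ its number of trials is uniformly bounded, and its funnel term is uniformly Lipschitz within each lap because $\Gamma(r)\le K_1/K_2$.

\begin{assump}[Rigid-body structure]\label{as:rigid}
For each $w$ and $\sigma$, the vector $a(f(w),vf'(w),\sigma)$ is an affine function of $v^2$ for $v\in[\vl,\vu]$.
\end{assump}

This covers Coriolis and centrifugal forces, gravity, quadratic drag, and external forces. It excludes viscous friction, which Theorem~\ref{thm:main} allows.

\begin{theorem}[Optimality of $T^*$]\label{thm:lower}
Let the path be closed, let Assumptions~\ref{as:self}--\ref{as:rigid} hold, and let $0<T<T^*$. For every regular causal controller, there is a piecewise constant $\sigma(\cdot)$ with values in $\Sigma$ for which the following holds. If $\|\phi\|+\|\dot\phi\|\to0$ and only $o(N)$ of the first $N$ laps are overloaded, then
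\[
\liminf_{N\to\infty}(T_1+\dots+T_N)/N\ge T .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Under Assumptions~\ref{as:sign}--\ref{as:rigid}, $T^*$ is therefore exactly the best worst-case mean lap time among regular controllers with vanishing errors and a vanishing fraction of overloaded laps. Knowledge of the model does not improve it.

The budget $E$ in Theorem~\ref{thm:main} cannot be taken bounded. To see this, consider
\begin{equation}\label{eq:point}
\ddot\zeta=\tau+\sigma\in\R^2,\qquad \U=\Ball,\qquad \Sigma=b\Ball,\qquad f(w)=(\cos w,\sin w)^\top,
\end{equation}
with $\vl=1/2$, $\vu=2$, and unknown $b\in[0,1/2]$. Every constant speed $v>1/2$ with $v^2<1-b$ is a corridor. Conversely, (C1) with $\sigma=bf(w)$ forces $Y^2<1-b$. Thus $T^*(b)=2\pi/\sqrt{1-b}$.

\begin{proposition}[Infinitely many overloads are unavoidable]\label{prop:inf}
Fix a function $\epsilon(t)\to0$. Suppose that one causal controller for~\eqref{eq:point} ensures, for every $b\in[0,1/2]$ and every piecewise constant $\sigma(\cdot)$ with values in $b\Ball$,
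\[
\|\phi(t)\|+\|\dot\phi(t)\|\le\epsilon(t),\qquad \limsup_{N\to\infty}(T_1+\dots+T_N)/N\le T^*(b).
\]
Then some such signal with values in $\frac12\Ball$ produces infinitely many overloaded laps.
\end{proposition}

\begin{proof}
Put $b_i=1/2-2^{-i}$ and $\chi_i=b_{i+1}-b_i$ for $i\ge1$. Suppose that $\sigma$ has been defined up to some finite time with values in $b_i\Ball$, and continue it by zero. The two guarantees for $b=b_i$ imply $\limsup_{t\to\infty}\|\dot\zeta\|^2\ge1-b_i$. So there are arbitrarily late times $t_i$ with $\|\dot\zeta(t_i)\|^2\ge1-b_i-\chi_i/4$.

Switch to $\sigma=b_{i+1}f(w(t_i))$ on $[t_i,t_i+h]$, and put $\bar\epsilon=\sup_{t\ge t_i}\epsilon(t)$. If $\|\tau\|\le1$ almost everywhere on this interval, then
\[
\frac{d}{dt}(\zeta^\top\dot\zeta)=\|\dot\zeta\|^2+\zeta^\top\tau+\zeta^\top\sigma\ge\frac{3\chi_i}{4}-O(h+\bar\epsilon)\ge\frac{\chi_i}{2}
\]
for a small $h$ depending only on $\chi_i$ and for late $t_i$. On the other hand, $|\zeta^\top\dot\zeta|=O(\bar\epsilon)$ because $f^\top f'=0$. These estimates are incompatible for late $t_i$, so an overload occurs. Repeating the construction with $t_i\to\infty$ gives the required signal. By causality, later changes do not remove earlier overloads.
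\end{proof}

\section{Examples}\label{sec:ex}
The examples are analytical. No simulations are reported.

\subsection{An underactuated PVTOL aircraft}
The position of the planar vertical take-off and landing (PVTOL) aircraft in~\cite{yin} satisfies
\[
m_{\rm p}\ddot\zeta=R(\theta)\tau+d_{\rm p}-m_{\rm p}(0,g_0)^\top .
\]
Here $R(\theta)$ is an orthogonal matrix determined by the measured roll angle, $0<m_{\min}\le m_{\rm p}(t)\le m_{\max}$, and $\|d_{\rm p}(t)\|\le d_{\max}$. For $\U=\bar\tau\Ball$, the new input $R(\theta)\tau$ has the same rating. In terms of this input, $G=I/m_{\rm p}$, and we take $D=I$. The roll acceleration is bounded when $\tau$ is bounded, so Assumptions~\ref{as:sign}, \ref{as:self}, and~\ref{as:rigid} hold.

Under any mixture, motion along a closed path at constant speed $v$ needs an input of norm at most $d_{\max}+m_{\max}(g_0+v^2\|f''\|)$. Hence Assumption~\ref{as:feas} holds if
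\[
\bar\tau>d_{\max}+m_{\max}\bigl(g_0+\vl^2\max_w\|f''(w)\|\bigr).
\]
Both theorems then apply to the position of the aircraft. The roll angle is not regulated.

\subsection{A fully actuated manipulator}
For a rigid manipulator with uncertain inertial parameters and bounded external torques, $A=B=I$ and $C\dot q$ is quadratic in $\dot q$. Assumptions~\ref{as:sign}, \ref{as:self}, and~\ref{as:rigid} hold with $D=I$. Along a closed joint path, the matrices $G_\mu$ are uniformly positive definite, so Assumption~\ref{as:feas} holds whenever $\U$ contains a sufficiently large ball about the origin. The controller uses no inertial data.

\subsection{A system with no feasible fixed speed profile}
Take the unit circle with $\U=\Ball$, $\vl=1/2$, and $\vu=1$. Let a unit mass be subject to a position-dependent force that equals $\sigma b(w)f'(w)$ on the path, where $|\sigma|\le1$. Let $b\ge0$ be a smooth periodic bump with maximum $2$ and mean $\bar b\le1/200$. At the peak, a fixed profile would need an acceleration with both $|\nu-2|\le1$ and $|\nu+2|\le1$. Thus no fixed profile is feasible for all $\sigma$.

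A corridor nevertheless exists. Put $\Psi(w)=\int_0^w(b-\bar b)$, so that $|\Psi|<0.04$, and define
\[
X^2=0.6+2\Psi,\qquad Y^2=0.4-2\Psi .
\]
For a mixture with mean $\bar\sigma$, the accelerations $\bar\sigma b-\bar b\le XX'$ and $\bar\sigma b+\bar b\ge YY'$ need an input of norm $(\bar b^2+v^4)^{1/2}<0.7$ at every $v\in[Y,X]$. Theorem~\ref{thm:main} therefore applies. Here the rating can be respected only by letting the timing respond to the disturbance.

\section{Conclusion}\label{sec:con}
For closed paths under Assumptions~\ref{as:sign}--\ref{as:feas}, a VFC with a speed interval and a learned ceiling gives exponential error decay and lap times asymptotically at most $T^*$, with the rating respected outside arbitrarily rare laps. For rigid-body forces, $T^*$ is the worst-case optimum among regular causal controllers. Overloads cease for any target above $T^*$, but not in general at $T^*$.

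A convergence rate for the lap time is not established here. Measurement noise, a fixed switching rate, and regulation of unactuated coordinates also remain to be treated.

\appendices
\section{Proof of Proposition~\ref{prop:stage}}\label{app:stage}
Fix a corridor $(Y,X)$ with margin $\gamma$.

\emph{Step 1: dual form of the corridor conditions.}
Define
\[
\Ham(w,v,p)=\max_{u\in\U}\min_{\sigma\in\Sigma}\ p^\top\bigl[a(f,vf',\sigma)+G(f,\sigma)u-v^2f''\bigr].
\]
This function is continuous and positively homogeneous in $p$. It is Lipschitz in $p$, uniformly for bounded $v$. At a fixed state, the pairs $(a_\mu,G_\mu)$ form a compact convex set. By von Neumann's minimax theorem, maximum and minimum commute for a bi-affine function on a product of finite-dimensional compact convex sets. Therefore
\[
\Ham(w,v,p)=\min_\mu\ \max_{\xi\in\A_\mu(w,v)}p^\top\xi .
\]
Write $\psi=p^\top f'(w)$. If $\nu$ is $\gamma$-admissible at $(w,v,\mu)$, the inner maximum is at least $\psi\nu+\gamma\|p\|$. Apply (C1)--(C3), and then use uniform continuity on $\|p\|=1$. This gives $\eta_0>0$ such that
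\begin{align}
\Ham(w,v,p)&\ge\tfrac{\gamma}{2}\|p\| &&\text{if }\psi=0\text{ and }Y-\eta_0\le v\le X+\eta_0,\label{eq:H1}\\
\Ham(w,v,p)&\ge\psi vX'+\tfrac{\gamma}{2}\|p\| &&\text{if }\psi\le0\text{ and }|v-X|\le\eta_0,\label{eq:H2}\\
\Ham(w,v,p)&\ge\psi vY'+\tfrac{\gamma}{2}\|p\| &&\text{if }\psi\ge0\text{ and }|v-Y|\le\eta_0.\label{eq:H3}
\end{align}
Fix $\eta\in(0,\eta_0]$ with $\min Y-2\eta>\vl$.

In the remaining steps, $O(\cdot)$ and $o(\cdot)$ refer to $j\to\infty$. They are uniform over the slots of stage $j$, the ceiling, and $\sigma(\cdot)$. For a slot of duration $h$, unmarked quantities are evaluated at its start, a superscript $+$ marks its end, and $\Delta$ denotes the increment. By Proposition~\ref{prop:funnel}, the signals $\ddot\zeta$, $\dot s$, and $\dot e$ are $O(1)$. The signals $\phi$, $\dot\phi$, $e$, and $s-v$ are $O(\rho)$. Moreover,
\begin{equation}\label{eq:scales}
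\rho\le j^{-2},\qquad \lambda=\rho/j,\qquad h=O(\rho/j^2),\qquad \Delta w=hs+o(h).
\end{equation}

\emph{Step 2: the trials realize $\Ham$.}
We claim that, if the funnel term vanishes on a slot, then
\begin{equation}\label{eq:slot}
(\lambda-d)\Delta s-e^\top\Delta e\ge h\Ham(w,s,p)-o(1)h\|p\| .
\end{equation}
During the slot, $(\zeta,\dot\zeta)$ is within $o(1)$ of $(f(w),sf'(w))$. The candidates $u_1,\dots,u_j$ are $o(1)$-dense in $\U$. Hence there is a candidate all of whose outcomes are at least
\[
S:=\Ham(w,s,p)+s^2p^\top f''(w)-o(1)\|p\| .
\]
Its score never falls below $S$. A candidate that produces an outcome below $S$ is therefore not used again in this slot. Thus at most $j$ of the $j^2$ trials have an outcome below $S$, and their total duration is at most $h\vu/(j\vl)$. All outcomes and $S$ are $O(\|p\|)$. Summing over the trials gives
\[
p^\top\Delta\dot\zeta\ge hS-O(h\|p\|/j).
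\]
Differentiating $\dot\zeta=sf'+e-2\kappa\phi$ and integrating over the slot yields
\[
\Delta\dot\zeta=\Delta s\,f'+\Delta e+hs^2f''+o(h).
\]
Since $e\perp f'$ at both ends of the slot, $f'^\top\Delta e=-(\Delta f')^\top e^+=o(h)$. Now substitute $p=(\lambda-d)f'-e$ and use $|\lambda-d|\le\|p\|$ to obtain~\eqref{eq:slot}.

\emph{Step 3: the invariant.}
We will show that, for large $j$, every slot starts with
\begin{equation}\label{eq:inv}
c_l\ge X(l\delta)\ \text{ for all }l,\qquad z\le\rho/4,\qquad \Phi:=s-Y(w)-\frac{\|e\|^2}{2\lambda}\ge-\eta .
\end{equation}
Consider a slot that satisfies~\eqref{eq:inv}. Then
\begin{equation}\label{eq:conseq}
c(w)\ge X(w)-o(1),\qquad \frac{\|e\|^2}{2\lambda}\le\frac{j\rho}{32}=o(1),\qquad s\ge Y(w)-\eta>\vl .
\end{equation}
Since $c\le\vu$, \eqref{eq:beta} gives $\|\beta\|\le z\le\rho/4$ at the start. During the slot, $\|\beta\|$ and $\rho$ change by $O(h)=o(\rho)$. The funnel term therefore vanishes on the slot, so $\tau=u\in\U$ and~\eqref{eq:slot} holds.

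\emph{Step 4: the lower speed bound persists.}
We show that $\Phi^+\ge-\eta$. Since $\lambda^+=\lambda\exp(-\kappa h)$,
\[
\Delta\frac{\|e\|^2}{2\lambda}=\frac{e^\top\Delta e}{\lambda}+O\!\left(\frac{h^2}{\lambda}\right)+O\!\left(\frac{h\rho^2}{\lambda}\right).
\]
Both remainders are $O(h/j)$ by~\eqref{eq:scales}. Consequently,
\begin{equation}\label{eq:dPhi}
\Delta\Phi=\frac{\lambda\Delta s-e^\top\Delta e}{\lambda}-hsY'(w)+o(h).
\end{equation}
In particular, $\Delta\Phi=O(jh)=o(1)$, which settles the case $\Phi\ge-\eta/2$.

If $\Phi<-\eta/2$, then~\eqref{eq:conseq} gives $-\eta\le s-Y(w)\le-\eta/2+o(1)$. Hence $s<c(w)$, so $d=0$ and $p^\top f'=\lambda\le\|p\|$. Combining~\eqref{eq:H3}, \eqref{eq:slot}, and~\eqref{eq:dPhi}, we obtain
\[
\Delta\Phi\ge h\bigl(\gamma/2-o(1)\bigr)\|p\|/\lambda-o(h)\ge0 .
\]

\emph{Step 5: a ceiling close to $X$ causes no alarm.}
Suppose that the slot lies in segment $l$ and that
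\begin{equation}\label{eq:close}
c_l<X(l\delta)+\vu/j^2 .
\end{equation}
We show that $z^+\le\rho^+/4$. The segment was entered with $z\le\rho/4$, by~\eqref{eq:reset} or because the preceding slot had no alarm. Thus $s\le c_l+\rho/4$ at that time. A segment lasts $O(1/j)$, so at the start of the present slot
\begin{equation}\label{eq:range}
Y(w)-\eta\le s\le X(w)+o(1).
\end{equation}
By~\eqref{eq:inv} and~\eqref{eq:close}, the slope of $c$ on the segment is at least
\[
\frac{X((l+1)\delta)-X(l\delta)-\vu/j^2}{\delta}\ge X'(w)-o(1).
\]
It follows that $d^+\le(d+\omega)_+$ for some $\omega=\Delta s-hsX'(w)+o(h)=O(h)$. Therefore $z^+\le z+O(h)$ and
\begin{equation}\label{eq:dz}
(z^+)^2\le z^2+2\bigl[e^\top\Delta e+d\Delta s-hdsX'(w)\bigr]+o(1)hz+O(h^2).
\end{equation}
If $z\le\rho/8$, the first bound already gives $z^+\le\rho^+/4$.

If $z>\rho/8$, then $\lambda=o(z)$ and $h=o(z)$. Put $p_0=p-\lambda f'=-df'-e$, so that $\|p_0\|=z$. Since $\Ham$ is Lipschitz in $p$ and $\Delta s=O(h)$, \eqref{eq:slot} gives
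\[
-d\Delta s-e^\top\Delta e\ge h\Ham(w,s,p_0)-o(1)hz .
\]
If $d=0$, then~\eqref{eq:H1} applies by~\eqref{eq:range}. If $d>0$, then $s>c(w)\ge X(w)-o(1)$, so~\eqref{eq:H2} applies. In both cases,
\[
\Ham(w,s,p_0)\ge-dsX'(w)+\gamma z/2 .
\]
The bracket in~\eqref{eq:dz} is thus at most $-(\gamma/2-o(1))hz$. For large $j$ we also have $z\le\gamma/(4\kappa)$, and hence
\[
(z^+)^2\le z^2-\gamma hz/2\le z^2(1-2\kappa h)\le(\rho/4)^2\exp(-2\kappa h)=(\rho^+/4)^2 .
\]

\emph{Step 6: induction and counting.}
The first condition in~\eqref{eq:inv} holds at the start of the stage because $X<\vu$. Whenever it holds, \eqref{eq:reset} gives $z\le\rho/4$ and $\Phi\ge c_0-Y(0)-o(1)\ge-\eta$ at the first slot after a reset lap.

Suppose that a slot satisfies~\eqref{eq:inv}. If it ends without an alarm, Step~4 shows that the next slot does too. If it ends with an alarm, Step~5 shows that~\eqref{eq:close} fails. The update~\eqref{eq:update} then lowers $c_l$ by exactly $\vu/j^2$ and preserves $c_l\ge X(l\delta)$. The next slot follows a reset lap, so it satisfies~\eqref{eq:inv} as well.

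Thus~\eqref{eq:inv} holds for every slot once $j\ge j_0$. Each of the $j$ ceiling values can be lowered at most $j^2$ times, which gives at most $j^3$ alarms. On an ordinary lap, Step~3 gives $\tau\in\U$. Moreover, $s\ge Y(w)-\eta$ at the start of every slot, so $\dot w\ge Y(w)-2\eta$ throughout the lap. Integration gives~\eqref{eq:lap}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We show that a controller that is too fast against all uncertainty signals would generate a corridor with lap time below $T^*$. As in~\cite{verscheure}, we work with the squared speed. For $x\in[\vl^2/2,\vu^2/2]$, put
\[
F_\mu(w,x,\nu)=\dist\bigl(\nu f'(w),\A_\mu(w,\sqrt{2x})\bigr).
\]
By Assumption~\ref{as:rigid}, the set $\A_\mu(w,\sqrt{2x})$ is a translate of the convex set $G_\mu\U$ by a vector that is affine in $x$. Hence $F_\mu$ is convex in $(x,\nu)$. It is $1$-Lipschitz in $\nu$, and it has a modulus of continuity in $(w,x)$ that is independent of $\mu$ and $\nu$.

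Let $J$ be a large integer and set $\delta=L/J$. On the compact set of states considered, the functions $(a,G)(\cdot,\sigma)$ form a compact family in the uniform norm. Its convex hull is therefore totally bounded. Choose a finite set $\mathcal M$ of mixtures such that every $F_\mu$ is uniformly within $1/J$ of some $F_{\tilde\mu}$ with $\tilde\mu\in\mathcal M$.

Group the laps into consecutive \emph{blocks} of $J^2$ laps. Each block has $J^3$ segments of length $\delta$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $J\to\infty$ and are independent of the controller, the block, and the past.

\emph{Step 1: uncertainty signals on a block.}
Fix a block and the signal $\sigma$ before it. Since $\dot w\ge\vl$, the block ends before a time that is independent of $\sigma$. Let $V$ bound the total variation of $\tau$ up to that time. Represent each $\mu\in\mathcal M$ by a periodic piecewise constant signal of period $\delta^2/(1+V)$ that spends the fraction $\mu(\{\sigma\})$ of each period at $\sigma$.

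A \emph{play} is a sequence $(\mu_k)_{0\le k<J^3}$ in $\mathcal M$. It applies the signal of $\mu_k$ from the time at which $w$ enters segment $k$ until it leaves that segment. By causality this is well defined, and the motion up to the start of segment $k$ depends only on $\mu_0,\dots,\mu_{k-1}$.

Call a play \emph{successful} if the block lasts at most $J^2T$ and, almost everywhere on the block,
\[
\tau\in\U,\qquad \|\phi\|+\|\dot\phi\|\le\delta^2 .
\]
We claim that, for large $J$, some play is not successful. Suppose that all of them are.

\emph{Step 2: one segment.}
Put $\hat v=\sat_{[\vl,\vu]}(f'(w)^\top\dot\zeta)$. In a successful play, $\ddot\zeta=O(1)$, so $\hat v$ has Lipschitz constant $O(1)$. Also $|\hat v-\dot w|\le\delta^2$ almost everywhere and $\|\dot\zeta-\hat vf'(w)\|\le\delta^2$ everywhere. Let $\hat v_k$ be the value of $\hat v$ at the start of segment $k$, let $h_k$ be the duration of that segment, and set
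\[
x_k=\hat v_k^2/2,\qquad \nu_k=(x_{k+1}-x_k)/\delta .
\]
The index $k=J^3$ refers to the end of the block. Then $\nu_k=O(1)$, $\delta/h_k=\hat v_k+O(\delta)$, and $(\hat v_{k+1}-\hat v_k)/h_k=\nu_k+O(\delta)$. The mean of $\ddot\zeta$ over the segment is therefore
\[
\nu_kf'(k\delta)+\hat v_k^2f''(k\delta)+o(1).
\]

We compute the same mean from~\eqref{eq:out}. Freezing the state at $(f(k\delta),\hat v_kf'(k\delta))$ changes it by $o(1)$. At the frozen state, the time primitives of $a-a_{\mu_k}$ and $G-G_{\mu_k}$ are $O(\delta^2/(1+V))$. Integration by parts against $\tau$ shows that replacing $(a,G)$ by $(a_{\mu_k},G_{\mu_k})$ changes the integral by $O(\delta^2)$, and hence the mean by $O(\delta)$. The mean of $\tau$ lies in $\U$ by convexity. Comparing the two expressions gives
\begin{equation}\label{eq:Fk}
F_{\mu_k}(k\delta,x_k,\nu_k)=o(1).
\end{equation}

\emph{Step 3: upper and lower sequences.}
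Let $x^{\rm up}_k$ be the maximum of $x_k$ over all plays. Let $x^{\rm lo}_k$ be its value along the play that, at each step, chooses $\mu_k$ to minimize $x_{k+1}$. Then $x^{\rm lo}_k\le x^{\rm up}_k$, and both sequences have increments $O(\delta)$. For every $k$ and $\mu\in\mathcal M$, there are $\nu^{\rm up}$ and $\nu^{\rm lo}$ with
\begin{equation}\label{eq:seq}
\begin{aligned}
F_\mu(k\delta,x^{\rm up}_k,\nu^{\rm up})&=o(1),&\quad \delta\nu^{\rm up}&\le x^{\rm up}_{k+1}-x^{\rm up}_k,\\
F_\mu(k\delta,x^{\rm lo}_k,\nu^{\rm lo})&=o(1),&\quad \delta\nu^{\rm lo}&\ge x^{\rm lo}_{k+1}-x^{\rm lo}_k .
\end{aligned}
\end{equation}
For the first line, follow a play attaining $x^{\rm up}_k$, choose $\mu$ next, and apply~\eqref{eq:Fk}. For the second line, do the same with the minimizing play. The minimizing play is successful, so also
\begin{equation}\label{eq:time}
\frac1{J^2}\sum_{k<J^3}\frac{\delta}{\sqrt{2x^{\rm lo}_k}}\le T+o(1).
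\end{equation}

\emph{Step 4: periodic curves.}
Average each sequence over the laps:
\[
\bar x_l=\frac1{J^2}\sum_{i<J^2}x_{l+iJ},\qquad 0\le l\le J .
\]
By convexity of $F_\mu$, the averages satisfy~\eqref{eq:seq}. By~\eqref{eq:time} and Jensen's inequality, $\sum_{l<J}\delta(2\bar x^{\rm lo}_l)^{-1/2}\le T+o(1)$. Telescoping gives $\bar x_J-\bar x_0=O(J^{-2})=o(\delta)$. We may therefore replace $\bar x_J$ by $\bar x_0$, changing the last accelerations by $o(1)$.

Let $\bar x(w)$ be the periodic piecewise linear interpolant, and put $\tilde x(w)=\delta^{-1}\int_w^{w+\delta}\bar x$. The functions $\tilde x^{\rm lo}\le\tilde x^{\rm up}$ are $C^1$ and $L$-periodic, with values in $[\vl^2/2,\vu^2/2]$. Each value is within $O(\delta)$ of the neighboring node values. Each derivative is a convex combination of two adjacent slopes, and we combine the corresponding accelerations with the same weights. By convexity, uniform continuity, and the choice of $\mathcal M$, for every $w$ and \emph{every} mixture $\mu$ there are $\nu^{\rm up}\le(\tilde x^{\rm up})'(w)$ and $\nu^{\rm lo}\ge(\tilde x^{\rm lo})'(w)$ such that
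\begin{equation}\label{eq:smooth}
F_\mu(w,\tilde x^{\rm up}(w),\nu^{\rm up})=o(1),\qquad F_\mu(w,\tilde x^{\rm lo}(w),\nu^{\rm lo})=o(1).
\end{equation}
Moreover, $\int_0^L(2\tilde x^{\rm lo})^{-1/2}dw\le T+o(1)$.

\emph{Step 5: restoring a margin.}
By Assumption~\ref{as:feas}, there is a corridor $(Y_0,X_0)$ with margin $\gamma_0$. Put $T^\circ=\int_0^Ldw/Y_0$. Choose $\alpha\in(0,1)$, independently of $J$, such that $(1-\alpha)T+\alpha T^\circ<T^*$. Define positive functions $X$ and $Y$ by
\[
X^2=2(1-\alpha)\tilde x^{\rm up}+\alpha X_0^2,\qquad Y^2=2(1-\alpha)\tilde x^{\rm lo}+\alpha Y_0^2 .
\]
Then $\vl<Y\le X<\vu$. The graph of $x\mapsto\A_\mu(w,\sqrt{2x})$ is convex. Combine~\eqref{eq:smooth} with (C2) and (C3) for $(Y_0,X_0)$, using the weights $1-\alpha$ and $\alpha$. This gives (C2) and (C3) for $(Y,X)$ with margin $\alpha\gamma_0-o(1)$. Convex combinations of these two inclusions give (C1) with the same margin.

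For large $J$, the pair $(Y,X)$ is thus a corridor. By convexity of $x\mapsto x^{-1/2}$,
\[
\int_0^L\frac{dw}{Y}\le(1-\alpha)(T+o(1))+\alpha T^\circ<T^* .
\]
This contradicts~\eqref{eq:Tstar} and proves the claim of Step~1.

\emph{Step 6: conclusion.}
Fix such a $J$. On each block in turn, choose a play that is not successful. This defines a piecewise constant signal $\sigma$ on $[0,\infty)$. Suppose that, for this signal, $\|\phi\|+\|\dot\phi\|\to0$ and only $o(N)$ of the first $N$ laps are overloaded. Then all but a vanishing fraction of the blocks satisfy the torque and error conditions of Step~1. Each of those blocks must last longer than $J^2T$. The lower limit of the mean lap time is therefore at least $T$. \hfill$\square$

\end{document}
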